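# The smooth Gaussian double Markovian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian double Markovian model is a set of positive definite matrices in which one graph prescribes zeros of the inverse and another prescribes zeros of the matrix. We prove that such a model is smooth if and only if it is a topological manifold at the identity, if and only if it has maximal dimension, if and only if it can be defined by two graphs with complete union. When one graph is chordal, we classify the smooth models by a condition on walks that can be tested in polynomial time. We also prove a sharp lower bound on the dimension and extend the known decomposition theorem.

## 1. Introduction

Let $G$ and $H$ be simple graphs on $N=\{1,\dots,n\}$, identified with their edge sets, and let $K_N$ be the complete graph. For a matrix $\Sigma=(\sigma_{ij})$ in the positive definite cone $\mathrm{PD}_n$, write $K=\Sigma^{-1}$. Boege, Kahle, Kretschmer and Röttger [BKKR] introduced the following models.

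**Definition 1.1.** The *double Markovian model* of $G$ and $H$ is
$$\mathcal M(G,H)=\{\Sigma\in \mathrm{PD}_n : K_{ij}=0 \text{ for all non-edges } ij \text{ of } G,\ \ \sigma_{ij}=0 \text{ for all non-edges } ij\text{ of } H\}.$$
Its matrices with unit diagonal form the *correlation model* $\mathcal M_1(G,H)$.

Throughout, $F=G\cap H$ is the graph of common edges and $Z=K_N\setminus(G\cup H)$ is the set of common non-edges. Inversion maps $\mathcal M(G,H)$ onto $\mathcal M(H,G)$, so each result has a version with the graphs exchanged.

### Smoothness of conditional independence models

Likelihood asymptotics change at singular points, so one would like to read smoothness off the graphs. Drton and Xiao [DX] analyzed all Gaussian conditional independence models on four variables. The main geometric result of [BKKR, Theorems 3.8, 3.11, 3.15] holds for every $n$ and has three parts:

- $\dim\mathcal M(G,H)\le n+|F|$.
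- If $G\cup H=K_N$, the model is smooth of this dimension.
- Each connected component of this dimension is smooth and has irreducible Zariski closure.

That paper conjectures that maximal dimension implies smoothness and that smoothness implies irreducibility (Conjecture 4.6). It leaves open whether a smooth model can have smaller dimension (Remark 3.16), and whether every smooth model comes from a pair with complete union (Remark 3.32). It determines the smooth models when $|F|\le3$, and under a unique-path hypothesis that holds when $H$ is a forest.

We settle this conjecture and both questions, and we extend the classification from forests to chordal graphs. These are the graphs of decomposable models [La]. Models with $G=H$ chordal have been used for estimation in [MSB]. The path expansion of Jones and West [JW] is enough to treat forests, but paths do not detect all singularities in the chordal case.

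**Example 1.2.** Let $n=5$ and
$$F=\{12,23,34,25\},\quad G\setminus H=\{24,15,35\},\quad H\setminus G=\{13,45\},\quad Z=\{14\}.$$
Then $G$ is chordal, with maximal cliques $125$, $235$, $234$. On correlation matrices, the equations other than $\sigma_{14}=0$ give $\sigma_{13}=\sigma_{12}\sigma_{23}/(1-\sigma_{25}^2)$ and
$$\sigma_{14}=\frac{\sigma_{12}\,\sigma_{25}^2\,\sigma_{23}\,\sigma_{34}}{(1-\sigma_{23}^2)(1-\sigma_{25}^2)}.\tag{1}$$
Without vertex 5, the equation $\sigma_{14}=0$ is redundant and the model is smooth. With vertex 5 it is singular. The numerator in (1) records the walk $1,2,5,2,3,4$, which repeats a vertex.

### Overview of results

A *full extension* of $(G,H)$ is a pair $G'\supseteq G$, $H'\supseteq H$ with $G'\cap H'=F$ and $G'\cup H'=K_N$. It arises by adding each common non-edge to exactly one of the two graphs.

**Theorem A** (Theorems 3.1 and 3.2). For all $G$ and $H$,
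$$n+|F|-|Z|\le\dim\mathcal M(G,H)\le n+|F|,$$
and the following are equivalent.

1. The model is smooth.
2. The model is a topological manifold near the identity matrix.
3. The model has dimension $n+|F|$.
4. The model equals $\mathcal M(G',H')$ for one, or equivalently every, full extension.

A smooth model is diffeomorphic to $\mathbb R^{n+|F|}$ and has irreducible Zariski closure.

It remains to recognize these cases from the graphs. All *walks* below are walks in $F$, with repetitions allowed. A walk is *complete* if its vertices form a clique of $G$. A *chain* is a concatenation $t_1\cdots t_r$ of $r\ge1$ complete walks of positive length, its *links*, such that

- $t_1$ is a single step, and
- for $2\le q\le r$, the walk $t_{q-1}t_q$ is not complete, but becomes complete when its last step is removed.

These are Anick's chains [A] for the monomial algebra with the complete walks as a basis. In Example 1.2, the links $(1,2)$, $(2,5,2,3)$, $(3,4)$ form a chain.

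**Theorem B** (Theorem 3.9). Suppose that $G$ is chordal, or can be made chordal by adding common non-edges. Then $\mathcal M(G,H)$ is smooth if and only if the ends of every chain are equal or adjacent in $H$. Given the chordal graph, this can be decided in polynomial time. For arbitrary $G$ the condition is sufficient.

A second sufficient condition uses only separation. It contains the case $G\cup H=K_N$ and implies the decomposition theorem [BKKR, Theorem 3.23].

**Theorem C** (Theorem 3.4). Suppose that for each $ij\in Z$ there is a partition $N\setminus\{i,j\}=S\sqcup T$ such that $S$ separates $i$ from $j$ in $G$ and $T$ separates them in $H$. Then $\mathcal M(G,H)$ is smooth.

**Theorem D** (Proposition 3.3). If $G$ or $H$ is chordal, then $\mathcal M(G,H)$ is contractible.

We do not obtain a condition on the graphs that is necessary and sufficient for all pairs. Section 4 shows one of the difficulties.

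## 2. Preliminaries on mixed parameters and sign changes

We use standard facts on semi-algebraic sets from [BCR]. As in [BKKR], a point of a model is *smooth* if it lies on exactly one irreducible component of the Zariski closure and is a nonsingular point of it. A model is open in its Zariski closure, so it is a manifold near each smooth point.

A vertex is *simplicial* if its neighbors form a clique. A chordal graph with at least two vertices has at least two simplicial vertices [La].

### 2.1. The mixed parametrization

Let $\pi(\Sigma)\in\mathbb R^N\times\mathbb R^F$ list the entries of $\Sigma$ on the diagonal and on $F$. The next lemma is a form of the classical mixed parametrization [BN], proved by determinant maximization as in [De, GJSW].

**Lemma 2.1.** If $G\cup H=K_N$, then $\pi$ maps $\mathcal M(G,H)$ bijectively onto an open convex cone $\mathcal C$. The inverse map $\Phi$ is real analytic.

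*Proof.* The set $\mathcal M(K_N,H)$ is an open convex cone in a linear space on which $\pi$ is surjective. Hence its image $\mathcal C$ is an open convex cone.

Each fiber over $\mathcal C$ is convex, and it is bounded because the diagonal is fixed. Its free coordinates are the $\sigma_{ij}$ with $ij\in H\setminus G=K_N\setminus G$. On the fiber, $\log\det$ has negative definite Hessian and tends to $-\infty$ at the boundary, so it has exactly one critical point. Its partial derivatives are $2K_{ij}$. The critical point is therefore the unique point of $\mathcal M(G,H)$ in the fiber. It depends analytically on the fiber by the implicit function theorem. ∎

### 2.2. Sign changes

Every model is invariant under $\Sigma\mapsto D\Sigma D$ for invertible diagonal $D$. Positive $D$ give a semi-algebraic homeomorphism
$$\mathcal M(G,H)\cong\mathbb R_{>0}^n\times\mathcal M_1(G,H).\tag{2}$$
Signs give an action of $\Gamma=\{\pm1\}^n$, under which $\sigma_{ij}$ is multiplied by the character $\chi_{ij}(d)=d_id_j$. We use two theorems on such actions. The empty set counts as a sphere of dimension $-1$.

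**Theorem 2.2** (Borel's formula [Bo, Chapter XIII]; see also [Do]). Let $L$ be a compact invariant semi-algebraic subset of a real representation of $\Gamma$, with the mod 2 homology of a $d$-sphere. The fixed set in $L$ of each subgroup $U$ has the mod 2 homology of a sphere of some dimension $d(U)$, and
$$d-d(\Gamma)=\sum_{[\Gamma:U]=2}\bigl(d(U)-d(\Gamma)\bigr).$$

**Theorem 2.3** ([MMS, Theorem 2.1]; see also [C]). Let $V,W$ be orthogonal representations of $\Gamma$ without nonzero fixed vectors. The zero set of a continuous equivariant map from the unit sphere of $V$ to $W$ has covering dimension at least $\dim V-\dim W-1$.

## 3. Geometry of the models $\mathcal M(G,H)$

### 3.1. Smoothness and dimension

**Theorem 3.1.** Conditions 1–4 of Theorem A are equivalent. They are also equivalent to smoothness of $\mathcal M_1(G,H)$. If they hold, then $\mathcal M(G,H)$ and $\mathcal M_1(G,H)$ are diffeomorphic to Euclidean spaces and have irreducible Zariski closures.

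*Proof.* Write $\mathcal M$ and $\mathcal M_1$ for the two models. The implication $1\Rightarrow2$ was noted in Section 2.

$2\Rightarrow3$. Suppose that $\mathcal M$ is a topological $m$-manifold near $\mathbb 1$. By (2) and the Künneth formula, the mod 2 local homology of $\mathcal M_1$ at $\mathbb 1$ is one-dimensional and lies in degree $m-n$. For small $\delta>0$, consider the compact invariant set
$$L=\{\Sigma\in\mathcal M_1:\|\Sigma-\mathbb 1\|=\delta\},$$
where $\|\cdot\|$ is the Frobenius norm. By the local conic structure of semi-algebraic sets, $L$ has the mod 2 homology of a sphere of dimension $m-n-1$. It contains no point fixed by $\Gamma$.

Let $U\subset\Gamma$ have index two. A matrix fixed by $U$ can have an off-diagonal entry $\sigma_{ij}\ne0$ only if $U=\ker\chi_{ij}$, and these kernels are distinct. A correlation matrix whose only nonzero off-diagonal entry is $\sigma_{ij}=\sigma_{ji}$ has an inverse with the same support. It thus lies in $\mathcal M_1$ exactly when $ij\in F$.

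So the fixed set of $U$ in $L$ has two points if $U=\ker\chi_{ij}$ with $ij\in F$, and is empty otherwise. Theorem 2.2 gives $m-n=|F|$, whence $\dim\mathcal M\ge n+|F|$. The reverse inequality is [BKKR, Theorem 3.11].

$3\Rightarrow4$. Take any full extension, and write $\mathcal M\subseteq\mathcal M(G',H')=\Phi(\mathcal C)$ by Lemma 2.1. The semi-algebraic set $\pi(\mathcal M)$ has dimension $n+|F|$, so it has an interior point. The defining equations of $\mathcal M$, composed with $\Phi$, are analytic on the connected set $\mathcal C$ and vanish on a nonempty open subset. They vanish identically, and $\mathcal M=\Phi(\mathcal C)$.

$4\Rightarrow1$. Suppose that equality holds for one full extension. By Lemma 2.1, $\mathcal M$ and $\mathcal M_1$ are graphs of analytic maps over open convex sets of dimensions $n+|F|$ and $|F|$. They are therefore diffeomorphic to Euclidean spaces, and in particular connected. By [BKKR, Theorem 3.15 and Remark 3.16], connected components of these dimensions are smooth and have irreducible Zariski closure.

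Finally, smoothness of $\mathcal M_1$ implies condition 2, by (2). ∎

Counting equations suggests the dimension $n+|F|-|Z|$. Over the reals such a count need not be a lower bound. Here the sign changes make it one.

**Theorem 3.2.** We have $\dim\mathcal M(G,H)\ge n+|F|-|Z|$.

*Proof.* By (2) we may assume $|F|>|Z|$. Let $\Phi$ belong to the full extension $(G,H\cup Z)$. For small $x\in\mathbb R^F$, let $f(x)\in\mathbb R^Z$ list the entries of $\Phi(1,\dots,1,x)$ on $Z$. This matrix lies in $\mathcal M_1(G,H)$ exactly when $f(x)=0$.

The map $f$ is semi-algebraic, and it is equivariant by the uniqueness in Lemma 2.1. Neither $\mathbb R^F$ nor $\mathbb R^Z$ has a nonzero fixed vector. By Theorem 2.3, the zero set of $f$ meets every small sphere about $0$ in dimension at least $|F|-|Z|-1$. It therefore has dimension at least $|F|-|Z|$. Now use (2). ∎

The bound is attained for every value of $|Z|$. Let $H$ be a star with center 1, and let $G$ be $K_N$ minus a matching $Z$ of leaves. By [BKKR, Theorem 3.20], the model is cut out of $\mathcal M(K_N,H)$ by the equations $\sigma_{1k}\sigma_{1l}=0$ for $kl\in Z$.

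### 3.2. Connectedness

The next proof iterates the row scaling used in [BKKR, Theorem 3.22]. General entrywise scalings that preserve decomposable models are described in [Le].

**Proposition 3.3.** Suppose that the vertices can be deleted one at a time so that each is simplicial in what remains of $G$ or in what remains of $H$. Then $\mathcal M(G,H)$ is contractible.

*Proof.* After inversion if necessary, the first vertex $\ell$ is simplicial in $G$. Let $P$ be its neighborhood, and put $b=\Sigma_{N\setminus\ell}^{-1}\Sigma_{N\setminus\ell,\ell}$. Then
$$K_{N\setminus\ell,\ell}=-K_{\ell\ell}\,b,\qquad K_{N\setminus\ell}=\Sigma_{N\setminus\ell}^{-1}+K_{\ell\ell}\,bb^{\mathsf T}.$$
Since $P$ is a clique, $K$ has the zeros required by $G$ exactly when $b$ is supported on $P$ and $\Sigma_{N\setminus\ell}^{-1}$ has the zeros required by $G-\ell$.

Multiply the off-diagonal entries in row and column $\ell$ of $\Sigma$ by $\tau\in[0,1]$. This preserves both conditions, the zeros of $\Sigma$, and positive definiteness. So the model deformation retracts onto $\mathbb R_{>0}\times\mathcal M(G-\ell,H-\ell)$, and induction applies. ∎

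### 3.3. The decomposition theorem

**Theorem 3.4.** Under the hypothesis of Theorem C, the model $\mathcal M(G,H)$ is smooth.

*Proof.* Consider the local ring of analytic germs at $\mathbb 1$ on the manifold $\mathcal M(G,H\cup Z)$. Let $\mathfrak m$ be its maximal ideal, and let $I$ be generated by the $\sigma_{ij}$ with $ij\in Z$. Then $\sigma_{kl}\in I$ for every non-edge $kl$ of $H$.

Fix $ij\in Z$ with its partition $S\sqcup T$. The global Markov property of $G$ [La] says that $i$ and $j$ are independent given $S$, that is,
$$\sigma_{ij}=\sum_{k,l\in S}\sigma_{ik}\,(\Sigma_S^{-1})_{kl}\,\sigma_{lj}.\tag{3}$$
Since $T$ separates $i$ from $j$ in $H$, we can write $S=S_1\sqcup S_2$ with no edge of $H$ between $S_1\cup\{i\}$ and $S_2\cup\{j\}$. Modulo $I$, the matrix $\Sigma_S$ is block diagonal, and so is its inverse.

In a term of (3), the first factor lies in $I$ if $k\in S_2$, the last does if $l\in S_1$, and the middle one does otherwise. Both outer factors lie in $\mathfrak m$. Hence $I\subseteq\mathfrak mI$, and Nakayama's lemma gives $I=0$. So $\mathcal M(G,H)$ has dimension $n+|F|$, and Theorem 3.1 applies. ∎

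Each smooth model forces zeros in other models, including singular ones.

**Corollary 3.5.** The model $\mathcal M(G_0,H_0)$ is smooth if and only if it contains $\mathcal M(G,H)$ for all pairs with $(G\cup G_0)\cap(H\cup H_0)=G_0\cap H_0$.

*Proof.* A full extension of $(G\cup G_0,H\cup H_0)$ is also one of $(G_0,H_0)$, and its model contains $\mathcal M(G,H)$. In the smooth case this model equals $\mathcal M(G_0,H_0)$ by Theorem 3.1. For the converse, take $(G,H)$ to be a full extension of $(G_0,H_0)$. ∎

To recover [BKKR, Theorem 3.23], obtain $(G_0,H_0)$ from a full extension of $(G,H)$ by deleting all edges between different components of $F$. Theorem 3.4 applies to this pair with arbitrary partitions. So every matrix in $\mathcal M(G,H)$ is block diagonal along the components of $F$.

### 3.4. Classification of the smooth models with a chordal graph

We first expand covariances as signed sums over chains. Different chains can give the same monomial, so the main task is to show that such a sum cannot cancel completely. We do this by comparing it with a non-commutative version.

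Fix graphs $F\subseteq G$. For each $kl\in F$ take two variables $y_{kl},y_{lk}$, and work with real formal power series in which no two variables commute. A walk $w=(w_0,\dots,w_m)$ has the monomial $y^w=y_{w_0w_1}\cdots y_{w_{m-1}w_m}$. Distinct walks from one vertex have distinct monomials. A bar denotes the ring homomorphism that makes the variables commute and identifies $y_{kl}$ with $y_{lk}$.

Let $Y=(y_{kl})$, with zeros outside $F$, and let $A=\mathbb 1-Y$. For $C\subseteq N$, let $W_C$ be the inverse of $A_C$, padded with zeros to an $N\times N$ matrix. Its entry $W_C(u,v)$ is the sum of $y^w$ over the walks from $u$ to $v$ inside $C$. Define
$$\mathbf K_{uv}=\sum_{w\text{ complete, from }u\text{ to }v}y^w,\qquad \mathbf S=\mathbf K^{-1}.$$
Walks of length zero are included in these sums.

The following lemma is the Euler characteristic identity of Anick's resolution [A]. We give a direct proof.

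**Lemma 3.6.** Let $w$ be a walk of positive length from $i$ to $j$. Its coefficient $\mu(w)$ in $\mathbf S_{ij}$ is $(-1)^r$ if $w$ is a chain with $r$ links, and is zero otherwise.

*Proof.* Let $w$ have length $m$, and write $w[p,q]=(w_p,\dots,w_q)$. For $0\le p\le m+1$, let $\nu(p)$ be the least $q$ such that $w[p,q]$ is not complete, or $m+1$ if there is none. Then $\nu$ is nondecreasing, and $\nu(p)>p$ for $p\le m$.

Put $M_p=\sum_{q=p}^m\mu(w[q,m])$, so that $M_m=1$ and $M_{m+1}=0$. For $p<m$, the coefficient of $y^{w[p,m]}$ in $\mathbf{KS}=\mathbb 1$ gives $M_p=M_{\nu(p)}$. Thus $M_p$ is 1 if the $\nu$-orbit of $p$ contains $m$, and is 0 otherwise.

Define a nondecreasing sequence by $s_0=0$, $s_1=1$, $s_{q+2}=\nu(s_q)$. Then
$$\mu(w)=M_0-M_1=\sum_{r:\ s_r=m}(-1)^r.$$
The value $m$ occurs at most twice, and two occurrences are consecutive and cancel. If $s_q=s_{q+1}$, then $s_{q+2a}=s_{q+2a+1}$ for all $a\ge0$. Hence $m$ occurs exactly once if and only if
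$$s_0<s_1<\dots<s_r=m<s_{r+1}$$
for some $r$. This says precisely that $w$ is a chain, with links $w[s_{q-1},s_q]$. ∎

The next lemma is the local inverse formula for chordal graphs [JL, La], written for these series.

**Lemma 3.7.** Let $G$ be chordal. Then $\mathbf S_C=A_C$ for every clique $C$. If $\ell$ is simplicial with neighborhood $P$, then $\mathbf S_{N\setminus\ell}$ is the matrix $\mathbf S'$ belonging to $F-\ell\subseteq G-\ell$, and
$$\mathbf S_{\ell j}=(AW_P\mathbf S)_{\ell j}\qquad(j\ne\ell).$$

*Proof.* The complete walks that visit $\ell$ are the walks inside $P\cup\{\ell\}$ that visit $\ell$. Hence $\mathbf K=\mathbf K'+W_{P\cup\{\ell\}}-W_P$, where $\mathbf K'=\mathbf S'^{-1}$ is padded with zeros.

Let $\lambda$ be row $\ell$ of $AW_P$, let $\lambda'$ be column $\ell$ of $W_PA$, and put $\delta=1-(AW_PA)_{\ell\ell}$. Both vectors are supported on $P$. Listing $\ell$ first, block inversion gives
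$$\mathbf K=\begin{pmatrix}\delta^{-1}&-\delta^{-1}\lambda\\-\lambda'\delta^{-1}&\mathbf K'+\lambda'\delta^{-1}\lambda\end{pmatrix},\qquad
\mathbf S=\begin{pmatrix}\delta+\lambda\mathbf S'\lambda'&\lambda\mathbf S'\\ \mathbf S'\lambda'&\mathbf S'\end{pmatrix}.$$
This proves the assertions about $\ell$. By induction, $\mathbf S'_C=A_C$ for all cliques avoiding $\ell$. Substituting $\mathbf S'_P=A_P$ shows that $\mathbf S$ and $A$ also agree on $P\cup\{\ell\}$, which contains every other clique. ∎

Fix a vertex $j$. For each clique $C$ of $G$, including the empty one, put
$$g_C=W_C\,\mathbf S\,e_j,$$
where $e_j$ is the unit vector. This is the formal vector of regression coefficients of variable $j$ on the variables in $C$.

**Proposition 3.8.** Let $G$ be chordal. For all cliques $C,D$ and all $u\in N$,
$$\bar g_C(u)=\bar g_D(u)\quad\Longrightarrow\quad g_C(u)=g_D(u).$$
In particular, for $i\ne j$, we have $\bar{\mathbf S}_{ij}=0$ if and only if there is no chain from $i$ to $j$.

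*Proof.* The last assertion follows from the first and Lemma 3.6, because $g_{\{i\}}(i)=\mathbf S_{ij}$ and $g_\emptyset(i)=0$.

We prove the first by induction on $n$. The case $N=\{j\}$ is trivial. Otherwise choose a simplicial vertex $\ell\ne j$, with neighborhood $P$ in $G$ and neighborhood $Q\subseteq P$ in $F$. For a clique $C$, put $C^\circ=C\setminus\{\ell\}$. Let $[C]$ be the vertex set of the component of $\ell$ in the induced graph $F|_C$, with $[C]=\emptyset$ if $\ell\notin C$.

By Lemma 3.7, the vectors $g_{C^\circ}$ and $g_P$ are those of $G-\ell$, with a zero entry added at $\ell$. They involve no variable of an edge at $\ell$, and the induction hypothesis applies to them. We claim that
$$g_C(u)=g_{C^\circ}(u)+W_C(u,\ell)\,\eta_C,\qquad
\eta_C=\sum_{k\in Q}y_{\ell k}\bigl(g_{C^\circ}(k)-g_P(k)\bigr).\tag{4}$$
This is trivial if $\ell\notin C$. If $\ell\in C$, the vector $A(g_C-g_{C^\circ})$ vanishes on $C^\circ$. By Lemma 3.7, its entry at $\ell$ is
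$$\mathbf S_{\ell j}-(Ag_{C^\circ})(\ell)=\bigl(A(g_P-g_{C^\circ})\bigr)(\ell)=\eta_C.$$
Multiplying by $W_C$ proves (4).

Fix $u$. Call $C$ *inert* if $u\notin[C]$, or if $g_{C^\circ}$ and $g_P$ agree on $Q$. We show that the following are equivalent.

- (a) $g_C(u)=g_D(u)$.
- (b) $\bar g_C(u)=\bar g_D(u)$.
- (c) $g_{C^\circ}(u)=g_{D^\circ}(u)$, and one of the following holds:
  - $C$ and $D$ are both inert;
  - $[C]=[D]$, and $g_{C^\circ}$ and $g_{D^\circ}$ agree on $Q$.

The series $W_C(u,\ell)$ depends only on $[C]$ and vanishes if $u\notin[C]$. So (4) gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear.

Assume (b). Cutting walks at their visits to $\ell$ gives
$$\overline{W_C(u,\ell)}=\gamma_C\,(1+\rho_C+\rho_C^2+\cdots).$$
Here $\gamma_C$ is the commutative sum over walks inside $C$ from $u$ to $\ell$ that meet $\ell$ only at the end. Likewise $\rho_C$ is the sum over closed walks at $\ell$ of positive length inside $C$ that avoid $\ell$ in between. Both series have nonnegative coefficients. Thus $\gamma_C=0$ exactly when $u\notin[C]$, and the variables occurring in $\rho_C$ are exactly those of the edges of $F|_{[C]}$.

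Grade by the total degree in the variables $y_{\ell k}$. Then $\bar\eta_C$ has degree 1 and $\rho_C$ has degree 2. The series $\gamma_C$ has degree $e$, where $e=0$ if $u=\ell$ and $e=1$ otherwise. Insert (4) into (b) and compare degrees $0$, $e+1$ and $e+3$:
$$\bar g_{C^\circ}(u)=\bar g_{D^\circ}(u),\qquad
\gamma_C\bar\eta_C=\gamma_D\bar\eta_D,\qquad
\gamma_C\bar\eta_C\,\rho_C=\gamma_D\bar\eta_D\,\rho_D.\tag{5}$$
By induction, the first equation gives the first part of (c). For the rest we use that commutative power series form an integral domain.

Suppose that both sides of the second equation vanish. Then $\gamma_C=0$ or $\bar\eta_C=0$. In the latter case, the coefficients of the $y_{\ell k}$ show that $\bar g_{C^\circ}$ and $\bar g_P$ agree on $Q$, and induction removes the bars. So $C$ is inert in either case, and the same holds for $D$.

Otherwise $\ell\in C\cap D$, and (5) gives $\rho_C=\rho_D$. Hence $[C]=[D]$, so $\gamma_C=\gamma_D\ne0$ and $\bar\eta_C=\bar\eta_D$. Thus $\bar g_{C^\circ}$ and $\bar g_{D^\circ}$ agree on $Q$, and induction again removes the bars. This proves (c). ∎

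**Theorem 3.9.** If the ends of every chain are equal or adjacent in $H$, then $\mathcal M(G,H)$ is smooth.

Suppose now that $G^+$ is a chordal graph with $G\subseteq G^+\subseteq G\cup Z$.

1. If the model is smooth, then the ends of every chain are equal or adjacent in $H$.
2. If the model is smooth and $i\ne j$, then $\sigma_{ij}$ vanishes on it exactly when no chain joins $i$ to $j$. Likewise $K_{ij}$ vanishes on it exactly when no complete walk joins them.
3. Given $G$, $H$ and $G^+$, smoothness can be decided in polynomial time.

*Proof.* There are at most $n^m$ walks of length $m$ from a vertex, and reversing a complete walk gives a complete walk. So for small $y\in\mathbb R^F$, the series $\bar{\mathbf K}(y)$ converges to a symmetric positive definite matrix. It vanishes on the non-edges of $G$, and its inverse is $\bar{\mathbf S}(y)=\mathbb 1-Y+O(\|y\|^2)$.

Under the chain condition, Lemma 3.6 gives $\bar{\mathbf S}(y)\in\mathcal M(G,H)$. With $D$ ranging over positive diagonal matrices, the map
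$$(D,y)\longmapsto\pi\bigl(D\,\bar{\mathbf S}(y)\,D\bigr)\tag{6}$$
has invertible differential at $(\mathbb 1,0)$. So the model has dimension $n+|F|$, and it is smooth by Theorem 3.1.

From now on, form $\mathbf K$ and $\mathbf S$ from $F\subseteq G^+$.

*Part 1.* Put $H^+=F\cup(K_N\setminus G^+)$. Then $(G^+,H^+)$ is a full extension of $(G,H)$. By Lemma 3.7, $\mathbf S$ vanishes on $G^+\setminus F$, which is the set of non-edges of $H^+$. Theorem 3.1 therefore gives
$$\bar{\mathbf S}(y)\in\mathcal M(G^+,H^+)=\mathcal M(G,H)$$
for all small $y$.

The coefficients of $\bar{\mathbf K}$ are nonnegative. Hence the ends of any walk that is complete for $G^+$ are equal or adjacent in $G$. Applying this to subwalks shows that $G$ and $G^+$ have the same complete walks, and thus the same chains. For each non-edge $ij$ of $H$ we have $\bar{\mathbf S}_{ij}=0$, so Proposition 3.8 excludes a chain from $i$ to $j$.

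*Part 2.* By (6), the matrices $D\bar{\mathbf S}(y)D$ cover a nonempty open subset of the model, which is a connected analytic manifold. So $\sigma_{ij}$ vanishes on the model exactly when $\bar{\mathbf S}_{ij}=0$, and $K_{ij}$ vanishes exactly when $\bar{\mathbf K}_{ij}=0$. Now use Proposition 3.8 and the definition of $\mathbf K$.

*Part 3.* We have shown that the model is smooth if and only if

- for each maximal clique $C$ of $G^+$, every component of $F|_C$ is a clique of $G$, and
- $\mathbf S_{ij}=0$ for every non-edge $ij$ of $H$.

Indeed, the first condition says that $G$ and $G^+$ have the same complete walks. It can be checked directly, since $G^+$ has at most $n$ maximal cliques.

For the second condition, fix $j$. Order the vertices as $\ell_1,\dots,\ell_n=j$ so that $\ell_a$ is simplicial in the restriction of $G^+$ to $N_a=\{\ell_a,\dots,\ell_n\}$. Let $P_a$ be its neighborhood there. Let $\mathcal P$ consist of $\emptyset$, the singletons and $P_1,\dots,P_{n-1}$, so that $|\mathcal P|\le2n$.

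For $a=n,\dots,1$, tabulate which of the equalities
$$g_{C\cap N_a}(u)=g_{D\cap N_a}(u)\qquad(C,D\in\mathcal P,\ u\in N_a)$$
hold. For $a=n$, equality means that both or neither of $C,D$ contain $j$. Condition (c) in the proof of Proposition 3.8 computes table $a$ from table $a+1$ and connected components of subgraphs of $F$. Each table has $O(n^3)$ entries. Table 1 records whether $g_{\{i\}}(i)=g_\emptyset(i)$, that is, whether $\mathbf S_{ij}=0$. ∎

## 4. Examples, counterexamples, and a question

**Example 4.1.** If $H\subseteq G$, we may take $G^+=K_N$. The model is then smooth exactly when each component of $H$ is a clique of $G$. In particular, the models $\mathcal M(G,G)$ used in [MSB] are singular unless $G$ is a disjoint union of cliques.

**Example 4.2.** The chordality hypothesis in Theorem B cannot be dropped. Let $G=\{12,23,34,14\}$ and $H=K_N\setminus\{14\}$. The union is complete, so the model is smooth. Yet $1,2,3,4$ is a chain whose ends are not adjacent in $H$.

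**Example 4.3.** In general, a singularity can first appear at exponentially high order. Take $r$ copies of Example 1.2, and identify vertices $1,4$ of each copy with vertices $2,5$ of the next. Make each identified pair an edge of $H$ only. Do the same for every pair that lies in no single copy. Then $n=3r+2$, and $Z$ consists of the pair $14$ of the last copy.

On $\mathcal M_1(G,H\cup Z)$, let $\varepsilon_0$ be $\sigma_{25}$ in the first copy. In copy $q$, put $\varepsilon_q=\sigma_{14}$ and $x_q=(\sigma_{12},\sigma_{23},\sigma_{34})$. By Lemma 2.1, $\varepsilon_0,x_1,\dots,x_r$ are coordinates. Write $\theta(\varepsilon,x)$ for the right side of (1), with $\varepsilon=\sigma_{25}$.

Let $\varphi(\varepsilon,\varepsilon',x)+\log(1-\varepsilon^2)$ be the largest log-determinant of a $5\times5$ correlation matrix with the given $x$ and with
$$\sigma_{25}=\varepsilon,\qquad \sigma_{14}=\varepsilon',\qquad \sigma_{24}=\sigma_{15}=\sigma_{35}=0.$$
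The function $\varphi$ is analytic near $0$. By the proof of Lemma 2.1 and the determinant formula for chordal completions [La], the values $\varepsilon_1,\dots,\varepsilon_r$ maximize $\sum_q\varphi(\varepsilon_{q-1},\varepsilon_q,x_q)$.

A sign change at vertex 5 shows that $\varphi$ is even in $\varepsilon$. Fischer's inequality gives $\varphi(\varepsilon,\varepsilon',0)=\log(1-\varepsilon'^2)$. Hence $\partial_\varepsilon\varphi$ is $\varepsilon$ times a germ vanishing at $0$. Also $\partial_{\varepsilon'}\varphi$ vanishes at $\varepsilon'=\theta(\varepsilon,x)$, and $\partial^2_{\varepsilon'}\varphi(0)=-2$. So $\partial_{\varepsilon'}\varphi$ is a unit times $\varepsilon'-\theta(\varepsilon,x)$.

The critical equation for $\varepsilon_q$ now shows that $\varepsilon_q$ is a unit times $\theta(\varepsilon_{q-1},x_q)$. By induction, $\varepsilon_r$ is a unit times a monomial of degree $2^{r+2}-3$ in the coordinates. The model $\mathcal M_1(G,H)$ is the zero set of $\varepsilon_r$, so it is singular by Theorem 3.1. No Taylor coefficient of $\varepsilon_r$ of lower degree reveals this.

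**Question 4.4.** Can smoothness of $\mathcal M(G,H)$ be decided in polynomial time for all pairs of graphs?
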